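\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Err}{\mathrm{Err}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{question}{Question}

\title{An exact prompt threshold for diverse random matrices with applications to in-context learning of Schr\"odinger equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many long training prompts does a linear transformer need before its empirical risk forces it to solve all $d\times d$ linear systems in context? Existing theory gives a condition on the task distribution, called diversity, under which this happens as the number of prompts tends to infinity. We determine the exact number. Fewer than $2d$ prompts never suffice. For positive definite tasks depending analytically on random parameters with a density, $2d$ prompts suffice almost surely whenever the distribution is diverse. Without positive definiteness, a diverse distribution of this kind can require $d^2$ prompts, and never requires more. The value $2d$ also holds, with probability at least $1-Ce^{-cd}$, for finite difference Schr\"odinger operators with Bernoulli potentials in every space dimension.
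\end{abstract}

\section{Introduction}
Given invertible $d\times d$ matrices $A_1,\dots,A_N$ and vectors $x_1,\dots,x_N$, define their \textbf{probed centralizer} $\mathcal C_N$ as the space of pairs $(X,Y)$ of real $d\times d$ matrices such that
\begin{equation}\label{eq:probe}
XA_jx_j=A_jYx_j,\qquad j=1,\dots,N.
\end{equation}
We call $\mathcal C_N$ \textbf{trivial} if it contains only the multiples of $(I,I)$. Taking $X=Y$ shows that the ordinary centralizer of $\{A_1,\dots,A_N\}$ is then trivial too. The converse fails, since each matrix is tested against a single vector. This paper concerns the following problem.

\begin{problem}[Prompt threshold]\label{prob}
Let $\p$ be a distribution on invertible real $d\times d$ matrices, $d\ge2$. Draw tasks $A_1,A_2,\dots$ from $\p$ and queries $x_1,x_2,\dots$ from a nondegenerate Gaussian $\mathcal N(0,\Sigma)$, all independently. What is
\[
N_*:=\inf\{N:\ \mathcal C_N\text{ is trivial}\}\,?
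\]
\end{problem}

Cole, Lu and Sehgal \cite{CLS} studied the ordinary centralizer of random matrices in order to explain the generalization of transformers. For several Schr\"odinger ensembles, their bounds make it trivial after $O(\log d)$ samples. Their training loss, however, contains one query per task, and we will see that its minimizers are governed by $\mathcal C_N$. The system \eqref{eq:probe} has $2d^2$ unknowns and $Nd$ equations, so $\dim\mathcal C_N\ge d$ when $N<2d$. Hence, for every sample,
\begin{equation}\label{eq:lower}
N_*\ge 2d.
\end{equation}
Counting gives no upper bound, because the equations are structured and can be highly dependent.

We know of no earlier work on Problem \ref{prob}. It is related to the recovery of a structured matrix from matrix--vector products \cite{HT,Amsel}, where one fixed matrix is probed repeatedly. Here the probed matrix $XA_j-A_jY$ changes with $j$. Our algebraic arguments are closer to the Meat-Axe of computational representation theory \cite{Parker,HR} and to work of Klep and Vol\v ci\v c on linear pencils \cite{KV}; see Remark \ref{rmk:credit}.

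\subsection{Notational conventions}
We write $[N]=\{1,\dots,N\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $e_i$ for the standard basis vectors. Positive definite matrices are understood to be symmetric. Varieties are complex and locally closed, and dimension counts are applied to constructible sets. A \textbf{proper pair} $(U,U')$ consists of subspaces of $\C^d$ with $0<\dim U=\dim U'<d$.

\subsection{Transferability of transformers and the number of prompts}
We use the model of \cite{CLXZ,CLS}. Prompt $j$ consists of $n$ examples $(x,A_jx)$, with independent $x\sim\mathcal N(0,\Sigma)$, followed by the query $x_j$. Let $\widehat\Sigma_j$ be the average of $xx^T$ over the examples. The linear transformer with weights $P,Q\in\R^{d\times d}$ predicts $PA_j\widehat\Sigma_jQx_j$. Its empirical risk and its worst-case test error are
\[
\mathcal R(P,Q)=\frac1N\sum_{j=1}^N\big|PA_j\widehat\Sigma_jQx_j-A_jx_j\big|^2,
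\qquad
\Err(P,Q)=\sup_{\|A\|\le1}\E\big|PA\widehat\Sigma Qx-Ax\big|^2,
\]
where the expectation is over a fresh prompt of length $n$.

We call $\p$ \textbf{diverse} if only the multiples of $(I,I)$ satisfy $XA=AY$ for $\p$-almost every $A$. After eliminating $Y$, this says that the quotients $AB^{-1}$ of invertible matrices in the support have trivial centralizer. It agrees with the definition in \cite{CLS} when the support contains a nonzero multiple of $I$.

Under this condition, Cole, Lu, Xu and Zhang \cite{CLXZ} prove that norm-constrained risk minimizers generalize uniformly over tasks as $n,N\to\infty$. They also give in-domain bounds whose dependence on $N$ is of order $N^{-1/2}$ or $N^{-1}$, with constants polynomial in $d$. For scalar regression, Lu et al.\ \cite{Lu} analyze a regime with a number of prompts of order $d^2$. The next theorem shows that in the present model $N$ need not tend to infinity, and that $N_*$ is the relevant number.

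\begin{thm}\label{thm:erm}
Fix the tasks and the queries, and let $\lambda$ be the smallest eigenvalue of $\Sigma$.
\begin{enumerate}
\item If $N\ge N_*$, then all weights with $\mathcal R(P,Q)\le\mathcal R(I,\Sigma^{-1})$, and in particular all minimizers, satisfy $\Err(P,Q)=O(1/n)$ in probability as $n\to\infty$.
\item If $N<N_*$, then the limiting risk, in which $\widehat\Sigma_j=\Sigma$, vanishes at some weights with $\Err\ge\lambda/2$ for every $n$.
\item If $N<2d$, then for every $n$, every choice of examples and every $(P,Q)$, there are weights that make the same $N$ training predictions and have $\Err\ge\lambda/2$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:proofs}. The constant in part 1 depends on $\Sigma$, the tasks and the queries. Parts 2 and 3 concern the risk $\mathcal R$, and do not exclude learning by other means. Two questions follow.

\begin{question}
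Is diversity enough to attain the bound \eqref{eq:lower}? If not, how large can $N_*$ be?
\end{question}

\begin{question}
Is \eqref{eq:lower} attained by discrete Schr\"odinger operators, which are sparse, share a deterministic part, and may take only finitely many values?
\end{question}

\subsection{Summary of main contributions}
\begin{itemize}
\item For analytically parametrized distributions that preserve no proper pair, we prove that $N_*=2d$ almost surely. For positive definite tasks, $N_*$ is therefore $2d$ if the distribution is diverse and $\infty$ otherwise. Among all diverse distributions with an analytic parametrization, the largest possible value is exactly $d^2$. See Theorem \ref{thm:main}.
\item For arbitrary distributions we prove $\E N_*\le(3d-2)/(1-\theta)$, where $\theta$ is the supremum of the probabilities of preserving a proper pair. This has the optimal order. See Theorem \ref{thm:atoms}.
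\item We prove $N_*=2d$, with failure probability exponentially small in $d$, for finite difference operators with Bernoulli potentials in any space dimension, including the separable potentials of \cite{CLS}. We also treat finite elements. No augmentation of the training set is needed. See Theorems \ref{thm:fd} and \ref{thm:fem}.
\end{itemize}

\section{Threshold results for matrix distributions}
For fixed tasks, the minors of \eqref{eq:probe} are polynomials in the queries. So if one choice of queries makes $\mathcal C_N$ trivial, almost every choice does. In proving upper bounds, we may therefore \emph{choose the queries after seeing the tasks}.

This also shows that replacing every $A_j$ by $A_j^{-1}$ almost surely leaves $N_*$ unchanged: substitute $x_j=A_jx_j'$ and exchange $X$ and $Y$. All our results thus apply equally to operators and to their solution operators.

Call $\p$ \textbf{irreducible} if no proper pair satisfies $AU=U'$ almost surely, and put
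\[
\theta:=\sup\{\p(AU=U'):\ (U,U')\text{ a proper pair}\}.
\]

\begin{lemma}\label{lem:pairs}
If $(X,Y)$ is not a multiple of $(I,I)$, then $\p(XA=AY)\le\theta$. Irreducible distributions are diverse. Diverse distributions on positive definite matrices are irreducible.
\end{lemma}

\begin{proof}
Suppose that some invertible $A$ satisfies $XA=AY$. Then $Y$ is not scalar, since otherwise $X=Y$. For an eigenvalue $\mu$ of $Y$, every invertible solution $A$ maps $\ker(Y-\mu I)$ onto $\ker(X-\mu I)$, and these form a proper pair. This proves the first two statements.

For the third, suppose $AU=U'$ almost surely, and fix a positive definite $B$ with $BU=U'$. The Hermitian matrices $B^{-1/2}AB^{-1/2}$ almost surely preserve $B^{1/2}U$, so they commute with the orthogonal projection $\Pi$ onto it. Hence $X=B^{1/2}\Pi B^{-1/2}$ and $Y=B^{-1/2}\Pi B^{1/2}$ satisfy $XA=AY$. The real or the imaginary part of $(X,Y)$ shows that $\p$ is not diverse.
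\end{proof}

\subsection{Threshold of an analytically parametrized distribution}

\begin{assumption}\label{assum}
Every polynomial in the entries of $A\sim\p$ vanishes with probability $0$ or $1$.
\end{assumption}

This holds if $A=F(\xi)$, where $F$ is real analytic on a connected open subset of some $\R^k$ and $\xi$ has a density on that set. The number $k$ of parameters may be much smaller than $d$.

\begin{thm}\label{thm:main}
Under Assumption \ref{assum}, $N_*$ is almost surely constant, and the following hold.
\begin{enumerate}
\item If $\p$ is irreducible, then $N_*=2d$. In particular, $N_*=2d$ for every diverse distribution on positive definite matrices.
\item If $\p$ is diverse, then $2d\le N_*\le d^2$. For each $d\ge2$, some diverse $\p$ satisfying the assumption has $N_*=d^2$.
\item If $\p$ is not diverse, then $N_*=\infty$.
\end{enumerate}
\end{thm}

The main step is a version of Schur's lemma that uses only $d$ vectors.

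\begin{lemma}\label{lem:schur}
Let $\mathcal T\subset\C^{d\times d}$ be an irreducible variety whose members have no common invariant subspace other than $0$ and $\C^d$. There exist $T_1,\dots,T_d\in\mathcal T$ and $z_1,\dots,z_d\in\C^d$ such that
\begin{equation}\label{eq:schur}
YT_kz_k=T_kYz_k\quad\text{for all }k\in[d]
\end{equation}
holds only for scalar $Y\in\C^{d\times d}$.
\end{lemma}

\begin{proof}
Let $\Omega_k=\mathcal T\times\C^k$ and $\Omega=\Omega_1\times\dots\times\Omega_d$, and put $w=\dim\Omega$. For $\omega\in\Omega$ with components $\omega_k=(T_k,c_k)$, and for $\alpha\in\C^d$, define
\[
R_1=I,\qquad R_{k+1}=T_k\sum_{i=1}^kc_{k,i}R_i\quad(k\in[d]),\qquad
\Theta=R_{d+1}-\sum_{i=1}^d\alpha_iR_i .
\]
As a polynomial in $\alpha_1$, $\det\Theta$ has degree $d$ and leading coefficient $\pm1$. Therefore
\[
\mathcal H=\{(\omega,\alpha):\det\Theta=0\}
\]
has dimension $w+d-1$. For $v\ne0$, put $U_k(v)=\operatorname{span}(R_1v,\dots,R_kv)$. This subspace depends only on $v$ and $\omega_1,\dots,\omega_{k-1}$.

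\paragraph{Step 1:} We show that at some point of $\mathcal H$, \emph{every} nonzero $v\in\ker\Theta$ satisfies $U_d(v)=\C^d$.

Fix $1\le r<d$. If $\Theta v=0$ and $\dim U_d(v)=r$, then $R_{d+1}v\in U_d(v)$. Hence $(\omega,[v])$ belongs to
\[
\mathcal Z_r=\{(\omega,[v]):\ \dim U_d(v)=\dim U_{d+1}(v)=r\},
\]
where $[v]$ ranges over the projective space of $\C^d$. Call $k\in[d]$ \emph{idle} if $R_{k+1}v\in U_k(v)$. At a point of $\mathcal Z_r$, the dimension rises from $1$ to $r$ in $d$ steps, so exactly $d-r+1$ indices are idle.

Fix $v$ and the set of idle indices. If $k$ is idle, then
\[
T_k\sum_{i\le k}c_{k,i}R_iv\in U_k(v).
\]
Given $\omega_1,\dots,\omega_{k-1}$, this is a closed condition on $\omega_k$. It fails somewhere on $\Omega_k$: the sum ranges over all of $U_k(v)$, and this nonzero proper subspace is not invariant under $\mathcal T$. Since $\Omega_k$ is irreducible, the condition has codimension at least one. Choosing $\omega_1,\dots,\omega_d$ in order, we find that the fiber of $\mathcal Z_r$ over $[v]$ has dimension at most $w-(d-r+1)$. Consequently,
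\[
\dim\mathcal Z_r\le(d-1)+w-(d-r+1)=w+r-2 .
\]

Over a point of $\mathcal Z_r$, the solutions $\alpha$ of $\Theta v=0$ form an affine space of dimension $d-r$. The points $(\omega,\alpha)$ admitting such a $v$ therefore form a set of dimension at most $w+d-2$. These finitely many sets, one for each $r$, cannot cover $\mathcal H$.

\paragraph{Step 2:} Fix a point given by Step 1. The homogeneous polynomial $\det[R_1v,\dots,R_dv]$ has no zero on $\ker\Theta\setminus\{0\}$. A homogeneous polynomial of positive degree has a nontrivial zero on every two-dimensional complex space. Hence $\ker\Theta=\C u$ is a line, and $R_1u,\dots,R_du$ is a basis.

Set $z_k=\sum_{i\le k}c_{k,i}R_iu$, and let $Y$ satisfy \eqref{eq:schur}. We claim that $YR_ku=R_kYu$ for all $k\le d+1$. This is clear for $k=1$, and inductively
\[
YR_{k+1}u=YT_kz_k=T_kYz_k=T_k\sum_{i\le k}c_{k,i}R_iYu=R_{k+1}Yu .
\]
It follows that $\Theta Yu=Y\Theta u=0$, so $Yu=\mu u$ for some $\mu$. Then $YR_ku=\mu R_ku$ for every $k$, and $Y=\mu I$.
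\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part 3 follows from the definition of diversity, and the lower bound $2d$ is \eqref{eq:lower}.

\paragraph{Step 1:} We show that the tasks, like the queries, may be chosen. The complex polynomials that vanish $\p$-almost surely form an ideal, which is prime by Assumption \ref{assum}. Let $\mathcal A$ be the set of invertible matrices in its zero set. Then $\mathcal A$ is an irreducible variety and $A\in\mathcal A$ almost surely. A polynomial that is not identically zero on $\mathcal A$ is almost surely nonzero.

Replacing its arguments by random ones, one at a time, shows that a polynomial which is nonzero at one point of $(\mathcal A\times\C^d)^N$ is almost surely nonzero on the sample. Apply this to the minors of \eqref{eq:probe}. Almost surely, $\dim\mathcal C_N$ equals the smallest dimension of the complex solution space of \eqref{eq:probe} over all points of $(\mathcal A\times\C^d)^N$. In particular, $N_*$ is almost surely constant.

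\paragraph{Step 2:} Fix $B\in\mathcal A$ and let $\mathcal T=B^{-1}\mathcal A$. Use the $d$ prompts with task $B$ and queries $e_1,\dots,e_d$. They are equivalent to $X=BYB^{-1}$. A further prompt with task $BT$ and query $z$ is then equivalent to $YTz=TYz$.

An invariant subspace $U$ of $\mathcal T$ satisfies $AU=BU$ almost surely. So if $\p$ is irreducible, Lemma \ref{lem:schur} applies, and $d$ more prompts force $Y$ to be scalar. Together with Lemma \ref{lem:pairs}, this proves part 1.

If $\p$ is only diverse, then only scalars commute with all of $\mathcal T$. Choose $T\in\mathcal T$ and $z$ such that $z$ and $Tz$ are linearly independent. The map $Y\mapsto YTz-TYz$ is onto $\C^d$, so this prompt reduces the dimension from $d^2$ to $d^2-d$. As long as a nonscalar $Y$ remains, some prompt excludes it. Thus
\[
N_*\le d+1+(d^2-d-1)=d^2.
\]

\paragraph{Step 3:} To attain $d^2$, take independent standard Gaussians $s,t\in\R$ and $b\in\R^{d-1}$, and let
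\[
A=\begin{pmatrix}s&b^T\\0&tI_{d-1}\end{pmatrix}.
\]
If $XA=AY$ almost surely, this identity holds for $A=I$ and for every $A=e_1e_i^T$, which forces $X=Y$ to be scalar. So the distribution is diverse. Now consider the pairs
\[
X=\begin{pmatrix}0&f^T\\0&Z\end{pmatrix},\qquad
Y=\begin{pmatrix}y&g^T\\0&Z\end{pmatrix}.
\]
They form a space of dimension $(d-1)^2+2(d-1)+1=d^2$ that does not contain $(I,I)$. On this space, $XA-AY$ vanishes outside its first row, so each prompt imposes at most one equation. Hence $N_*\ge d^2$.
\end{proof}

\begin{rmk}\label{rmk:credit}
The end of the proof of Lemma \ref{lem:schur} is the standard basis argument of the Meat-Axe \cite{Parker,HR}, which starts from an element of the generated algebra with a one-dimensional kernel. The new point is that such an element costs only one probe beyond the $d-1$ that build the basis. It cannot always be found in the linear span of $I$ and $\mathcal T$, by Laffey's counterexample to Kippenhahn's conjecture \cite{Laffey}. The closest result we know is \cite[Theorem D]{KV}: if $M_1,\dots,M_g$ generate $\C^{d\times d}$, then some $\sum_iZ_i\otimes M_i$ has a nonzero eigenvalue of geometric multiplicity one. That statement does not control the number of probes. Block algebras like the one in Step 3 appear as examples with trivial centralizer in \cite{dSP}.
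\end{rmk}

\subsection{Threshold of a general distribution}
Discrete distributions do not usually satisfy Assumption \ref{assum}, so their tasks can no longer be chosen. The following bound needs no regularity.

\begin{thm}\label{thm:atoms}
For every $\p$ with $\theta<1$ and every $N$,
\[
\Pr(N_*\le N)\ge\Pr\big(\mathrm{Bin}(N,1-\theta)\ge3d-2\big).
\]
In particular, $\E N_*\le(3d-2)/(1-\theta)$.
\end{thm}

\begin{proof}
We choose each query after seeing its task. We maintain real subspaces $U,U'$ such that every current solution with $Ye_1=0$ satisfies $YU=0$ and $XU'=0$. Initially $U=\R e_1$ and $U'=0$.

Suppose the next task satisfies $AU\ne U'$. If some $x\in U$ has $Ax\notin U'$, query $x$. Then $XAx=AYx=0$, and we add $Ax$ to $U'$. Otherwise $AU\subsetneq U'$, and we query some $x\notin U$ with $Ax\in U'$. Then $AYx=XAx=0$, and we add $x$ to $U$. Until $U=U'=\R^d$, each prompt enlarges one of the spaces with conditional probability at least $1-\theta$.

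After $2d-1$ enlargements, the map $(X,Y)\mapsto Ye_1$ is injective on the solution space, which therefore has dimension at most $d$. While this space is nontrivial, fix an element that is not a multiple of $(I,I)$. By Lemma \ref{lem:pairs}, the next task has $XA\ne AY$ with conditional probability at least $1-\theta$, and a suitable query then lowers the dimension. At most $d-1$ such successes are needed, which makes $3d-2$ in all.
\end{proof}

\begin{rmk}
The order $d/(1-\theta)$ cannot be improved. Let $\p$ have an atom of mass $\theta$ and a density otherwise. The prompts that use the atom contribute at most $d^2$ independent equations in total. At least $d$ other prompts are needed, so $\E N_*\ge d/(1-\theta)$.
\end{rmk}

To obtain the exact value $2d$ for discrete ensembles, we use a deterministic criterion.

\begin{lemma}\label{lem:star}
Let $A_1,\dots,A_{2d}$ be invertible. Suppose that $\ker(A_i-\mu A_k)=\R u$ for some $i\ne k$, $\mu\in\R$ and $u\ne0$, and that $A_1u,\dots,A_{2d}u$ span $\R^d$. Then $\mathcal C_{2d}$ is trivial for almost all queries.
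\end{lemma}

\begin{proof}
The vectors $A_iu$ and $A_ku$ are parallel. So there is a set $J$ of $d-1$ other indices such that $A_ku$ and the vectors $A_ju$, $j\in J$, form a basis. Use the query $u$ for the indices in $J\cup\{i,k\}$, and let the remaining $d-1$ queries complete $u$ to a basis.

For $(X,Y)\in\mathcal C_{2d}$ we have $(A_i-\mu A_k)Yu=X(A_i-\mu A_k)u=0$. After subtracting a multiple of $(I,I)$, we may therefore assume $Yu=0$. The prompts with query $u$ now give $X=0$, and the others then give $Y=0$.
\end{proof}

\section{Applications for thresholds of discrete Schr\"odinger operators}
We turn to discretizations of $-\Delta+V$ with zero boundary conditions in space dimension $D$. A Bernoulli variable takes the values $a$ and $b$ with probabilities $p$ and $1-p$, where $0<a<b$ and $0<p<1$.

\subsection{Schr\"odinger operators under finite difference discretization}
Let $M\ge2$ and $d=M^D$. Let $K$ be any positive multiple of the Dirichlet Laplacian matrix of the grid $[M]^D$, which has entries $2D$ on the diagonal and $-1$ between neighbors. The tasks are $A=K+V$, with $V$ diagonal. We consider two discrete models:
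\begin{itemize}
\item \emph{independent potentials}, where the values $V(x)$ are independent Bernoulli variables;
\item the \emph{separable potentials} of \cite{CLS}, namely $V(x)=\sum_{k=1}^m\prod_{i=1}^Dv_{k,i}(x_i)$ with independent Bernoulli variables $v_{k,i}(t)$.
\end{itemize}

\begin{thm}\label{thm:fd}
\leavevmode
\begin{enumerate}
\item If the diagonal of $V$ has a density on $(0,\infty)^d$, then $N_*=2d$ almost surely. The same holds for $V=\xi_1I+\xi_2V_0$, where $V_0$ is a fixed diagonal matrix with distinct positive entries and $(\xi_1,\xi_2)$ has a density on $(0,\infty)^2$.
\item For independent or separable potentials,
\[
\Pr(N_*=2d)\ge1-Ce^{-cd},
\]
where $c,C>0$ depend only on $p$ and $D$.
\end{enumerate}
\end{thm}

The proof is in Section \ref{sec:proofs}. Part 1 covers lognormal fields with nondegenerate covariance on the grid. It also shows that two random parameters give the same threshold as $d$ of them.

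For fixed $m$, the failure probability in part 2 cannot decay faster than exponentially in $d$. With probability at least $p^{2dDm}$, or $p^{2d}$ for independent potentials, the first $2d$ potentials agree at a given site $x$. The pair $(A_je_xe_x^T,\ e_xe_x^TA_j)$ is then independent of $j$ and belongs to $\mathcal C_{2d}$.

\subsection{Schr\"odinger operators under finite element discretization}
Take a conforming simplicial mesh of $[0,1]^D$ with $d\ge2$ interior nodes, and suppose that the graph of interior nodes is connected. Let $\phi_1,\dots,\phi_d$ be the hat functions. If the potential equals $v_S$ on the cell $S$, the task is
\[
A=K+\sum_Sv_SB_S,\qquad K_{ik}=\int\nabla\phi_i\cdot\nabla\phi_k,\qquad (B_S)_{ik}=\int_S\phi_i\phi_k .
\]

\begin{thm}\label{thm:fem}
\leavevmode
\begin{enumerate}
\item If the $v_S$ are positive and have a joint density, then $N_*=2d$ almost surely.
\item If the $v_S$ are independent Bernoulli variables, then $2d\le\E N_*\le(3d-2)/\min(p,1-p)$.
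\item In the Bernoulli case, suppose that $D=1$ and that the mesh is uniform, with spacing $h=1/(d+1)$ satisfying $(a+b)h^2<3$. Then $\Pr(N_*=2d)\ge1-Ce^{-cd}$, where $c,C>0$ depend only on $p$.
\end{enumerate}
\end{thm}

The proof is again in Section \ref{sec:proofs}. For comparison, the finite element result of \cite{CLS} concerns the ordinary centralizer for $D=1$, with $K$ added to the sample.

\section{Conclusion and outlook}
With one query per task, the empirical risk of a linear transformer needs at least $2d$ prompts to determine the weights up to scaling, however quickly the tasks acquire a trivial centralizer. This many suffice for every irreducible distribution satisfying Assumption \ref{assum}, and for the Bernoulli ensembles of Theorem \ref{thm:fd}(2) and Theorem \ref{thm:fem}(3).

We have not estimated the smallest nonzero singular value of \eqref{eq:probe}, which controls the constant in Theorem \ref{thm:erm}. Nor do we show that gradient descent reaches a minimizer. It would also be interesting to compute $N_*$ for all diverse but reducible distributions, and to extend Theorem \ref{thm:fem}(3) to $D>1$.

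\section{Additional proofs}\label{sec:proofs}

\begin{proof}[Proof of Theorem \ref{thm:erm}]
Write $Y=\Sigma Q$, $y_j=A_jx_j$ and $\widehat y_j=PA_j\widehat\Sigma_j\Sigma^{-1}Yx_j$.

\paragraph{Part 1:} The vectors $y_j$ span $\R^d$, since otherwise $\mathcal C_N$ would contain a pair $(X,0)$ with $X\ne0$. Put $\delta=\max_j\|\widehat\Sigma_j\Sigma^{-1}-I\|$, which is $O(n^{-1/2})$ in probability. We have $\mathcal R(I,\Sigma^{-1})=O(\delta^2)$, so $\widehat y_j=y_j+O(\delta)$. For small $\delta$ the vectors $\widehat y_j$ span $\R^d$, and hence $P$ is invertible.

Let $X=P^{-1}$. The rescaling $(P,Q)\mapsto(P/t,tQ)$ changes no prediction, so we may assume that $(X,Y)$ has the same Euclidean norm as $(I,I)$. Then
\[
Xy_j-A_jYx_j=X(y_j-\widehat y_j)+A_j(\widehat\Sigma_j\Sigma^{-1}-I)Yx_j=O(\delta).
\]
The left sides define a fixed linear map with kernel $\R(I,I)$. Thus $(X,Y)=\pm(I,I)+O(\delta)$, and after a change of sign $(P,Q)=(I,\Sigma^{-1})+O(\delta)$. Uniformly over $\|A\|\le1$,
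\[
\|PA\widehat\Sigma Q-A\|=O\big(\delta+\|\widehat\Sigma-\Sigma\|\big).
\]
This gives $\Err=O(\delta^2+1/n)$.

\paragraph{Parts 2 and 3:} Jensen's inequality, applied to the test examples, gives
\begin{equation}\label{eq:jensen}
\Err(P,Q)\ge\lambda\sup_{\|A\|\le1}\|PAY-A\|^2 .
\end{equation}
Let $\mathcal L$ be a linear space of pairs $(X,Y)$ that has dimension at least two and contains a pair with $X$ invertible. We claim that it contains such a pair with $\Err(X^{-1},\Sigma^{-1}Y)\ge\lambda/2$.

Choose a nonzero $(X_0,Y_0)\in\mathcal L$ with $(Y_0)_{11}=0$. Pairs with $X$ invertible are dense in $\mathcal L$, so we can let $(X,Y)\to(X_0,Y_0)$ through them. If $X_0=0$, then $Y_0\ne0$ and
\[
\sup_{\|A\|\le1}\|X^{-1}AY\|=\|X^{-1}\|\,\|Y\|\to\infty.
\]
If $X_0\ne0$, take a unit vector $w$ with $|X^{-1}w|=1/\|X\|$, and let $A=we_1^T$. The norm of
\[
(X^{-1}AY-A)e_1=Y_{11}X^{-1}w-w
\]
tends to $1$. In both cases the claim follows from \eqref{eq:jensen}.

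Taking $\mathcal L=\mathcal C_N$ proves part 2. For part 3, suppose first that $P$ is singular. Taking $A=we_1^T$ in \eqref{eq:jensen}, with a unit vector $w\in\ker P$, shows that $(P,Q)$ itself has $\Err\ge\lambda$. If $P$ is invertible, fix its predictions $\widehat y_j$ and take
\[
\mathcal L=\{(X,Y):\ X\widehat y_j=A_j\widehat\Sigma_j\Sigma^{-1}Yx_j\text{ for all }j\in[N]\}.
\]
This space contains $(P^{-1},\Sigma Q)$ and has dimension at least $2d^2-Nd\ge2$. Each of its pairs with $X$ invertible reproduces the predictions $\widehat y_j$.
\end{proof}

For Bernoulli potentials we need the following variant of the Schwartz--Zippel argument \cite{Schwartz}. Its linear case is Odlyzko's subspace bound \cite{Odlyzko}.

\begin{lemma}\label{lem:poly}
Let $\xi_1,\dots,\xi_L$ be independent, with all atoms of mass at most $\rho<1$. Order monomials lexicographically, with $\xi_1>\dots>\xi_L$. Suppose that $f_1,\dots,f_k$ are nonzero multilinear polynomials whose leading monomials have degrees $\ell_1,\dots,\ell_k$ and involve pairwise disjoint sets of variables. Then
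\[
\Pr(f_1=\dots=f_k=0)\le\prod_{i=1}^k\big(1-(1-\rho)^{\ell_i}\big).
\]
\end{lemma}

\begin{proof}
We use induction on $L$, the case $L=0$ being clear. The variable $\xi_1$ occurs in a polynomial only if it occurs in its leading monomial, so it occurs in at most one $f_i$. If it occurs in none, the induction hypothesis applies directly.

Otherwise, say $f_1=\xi_1g+g'$, where $g$ and $g'$ do not involve $\xi_1$. The leading monomial of $g$ is that of $f_1$ divided by $\xi_1$. Let $\mathcal E=\{f_2=\dots=f_k=0\}$. Conditioning on $\xi_2,\dots,\xi_L$ bounds the probability by
\[
\Pr(\mathcal E,\,g=0)+\rho\Pr(\mathcal E,\,g\ne0)=\rho\Pr(\mathcal E)+(1-\rho)\Pr(\mathcal E,\,g=0).
\]
Apply the induction hypothesis to both terms, and use
$\rho+(1-\rho)\big(1-(1-\rho)^{\ell_1-1}\big)=1-(1-\rho)^{\ell_1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fd}]
In part 1, Assumption \ref{assum} holds and the tasks are positive definite. If $XA=AY$ almost surely, this affine identity holds for all values of the parameters. It therefore holds with $A$ replaced by $I$, by a diagonal matrix with distinct entries, and by $K$. These give in turn that $X=Y$, that $X$ is diagonal, and that $X$ is scalar, since the grid is connected. So $\p$ is diverse, and Theorem \ref{thm:main} applies.

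For part 2 we verify the hypotheses of Lemma \ref{lem:star}. Put
\[
\rho=\max(p,1-p),\qquad \eta=1-(1-\rho)^D,\qquad s=DM^{D-1}.
\]

\paragraph{Step 1:} We find a positive vector $u$. Let $\tau$ be the first index with $A_\tau\ne A_1$. Name these two matrices $A$ and $A'$ in such an order that
\[
\mu:=\min_{v\ne0}\frac{v^TAv}{v^TA'v}<1 .
\]
The matrix $A-\mu A'$ is positive semidefinite and singular. Its off-diagonal entries are those of $(1-\mu)K$, so they are negative on the edges of the grid and zero elsewhere. By the Perron--Frobenius theorem, its kernel is spanned by a vector $u$ with positive entries. The tasks after time $\tau$ are independent of $u$.

\paragraph{Step 2:} We show that for a fixed subspace $W$ of codimension $r\ge1$ and a fresh task $A$,
\begin{equation}\label{eq:subspace}
\Pr(Au\in W)\le\eta^{\lceil r/s\rceil}.
\end{equation}
In the separable case, condition on all summands except the first. In both models, $V(x)$ is then a constant plus a multilinear monomial $\pi_x$ of degree at most $D$, and distinct sites have distinct monomials. The event $Au\in W$ says that
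\[
w^TKu+\sum_xw(x)u(x)V(x)=0\qquad\text{for all }w\in W^\perp .
\]
Since $u$ has no zero entry, the left side is nonconstant whenever $w\ne0$. Gaussian elimination yields $r$ of these polynomials with distinct leading monomials $\pi_x$. Each $\pi_x$ shares a variable with at most $s$ of the monomials $\pi_y$, counting itself. A greedy choice therefore gives $\lceil r/s\rceil$ polynomials with pairwise disjoint leading monomials, and Lemma \ref{lem:poly} proves \eqref{eq:subspace}.

\paragraph{Step 3:} Let $W_j=\operatorname{span}(A_1u,\dots,A_ju)$, so that $W_\tau$ is a line. Put $G_0=\tau-2$. For $1\le r<d$, let $G_r$ count the indices $j>\tau$ for which $W_j=W_{j-1}$ has codimension $r$. With $G=\sum_{r=0}^{d-1}G_r$, the space $W_j$ reaches $\R^d$ at time $d+1+G$. Lemma \ref{lem:star} thus gives $N_*=2d$ whenever $G<d$.

Lemma \ref{lem:poly}, applied at one site, gives $\Pr(G_0\ge k)\le\eta^k$. By \eqref{eq:subspace}, conditionally on the past at the time codimension $r$ is reached, $\Pr(G_r\ge k)\le\eta^{k\lceil r/s\rceil}$. Put $C_0=\prod_{i\ge1}(1-\eta^{i-1/2})^{-1}<\infty$. Successive conditioning gives
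\[
\E\,\eta^{-G/2}\le\frac1{1-\eta^{1/2}}\prod_{r=1}^{d-1}\frac1{1-\eta^{\lceil r/s\rceil-1/2}}\le C_0^{\,s+1}.
\]
By Markov's inequality, $\Pr(G\ge d)\le C_0^{\,s+1}\eta^{d/2}$. Since $s=Dd/M$, this is at most $\eta^{d/4}$ once $M$ exceeds a constant depending on $p$ and $D$. The remaining values of $M$ are absorbed into $C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:fem}]
We first check diversity, under either law of the potential. If $XA=AY$ almost surely, then $XB_S=B_SY$ for every cell $S$. The range of the symmetric matrix $B_S$ is the coordinate subspace of the interior vertices of $S$. Both $X$ and $Y^T$ therefore preserve these subspaces. An interior node is the only vertex common to all the cells around it, so $X$ and $Y$ are diagonal. For interior vertices $i,k$ of $S$, possibly equal, we have $(B_S)_{ik}>0$, and hence $X_{ii}=Y_{kk}$. By connectedness, $X=Y$ is scalar. The tasks are positive definite, so $\p$ is irreducible by Lemma \ref{lem:pairs}.

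\paragraph{Parts 1 and 2:} Part 1 follows from Theorem \ref{thm:main}. For part 2, the condition $AU\subset U'$ is a system of affine equations in the $v_S$. For a proper pair, irreducibility shows that at least one of them is not an identity. Thus $\theta\le\max(p,1-p)$, and Theorem \ref{thm:atoms} applies.

\paragraph{Part 3:} Let cell $k\in[d+1]$ join nodes $k-1$ and $k$. Then $A$ is tridiagonal, with
\[
A_{ii}=\frac2h+\frac h3(v_i+v_{i+1}),\qquad A_{i,i+1}=-\frac1h+\frac h6v_{i+1}.
\]
The odd nodes have disjoint pairs of adjacent cells. So, outside an event of probability at most $(1-p^2(1-p)^2)^{d/2}$, there is a node $i$ whose two cells carry the value $a$ in $A_1$ and the value $b$ in $A_2$. Then
\[
0<\mu:=\min_{z\ne0}\frac{z^TA_1z}{z^TA_2z}\le\frac{(A_1)_{ii}}{(A_2)_{ii}}=\frac{3+ah^2}{3+bh^2}.
\]
This gives $(b-a)h^2\le(1-\mu)(3+bh^2)$, and hence
\[
(b-\mu a)h^2\le(1-\mu)\big(3+(a+b)h^2\big)<6(1-\mu).
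\]
Every entry of $A_1-\mu A_2$ next to the diagonal is therefore at most $-(1-\mu)/h+(b-\mu a)h/6<0$. By the Perron--Frobenius theorem, the kernel of this positive semidefinite matrix is spanned by a positive vector $u$.

For $k\in[d]$, the vector $B_ku$ is supported on the nodes $k-1$ and $k$, and its $k$th entry is positive. So $B_1u,\dots,B_du$ is a basis, and $w^TAu$ is a nonconstant affine function of the $v_k$ for every $w\ne0$. Steps 2 and 3 of the preceding proof now apply with $\tau=2$, $s=1$ and $\eta=\max(p,1-p)$. They show that Lemma \ref{lem:star} applies outside a further event of probability at most $C_0^2\eta^{d/2}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Amsel} N.~Amsel, P.~Avi, T.~Chen, F.~Duman Keles, C.~Hegde, C.~Musco, C.~Musco and D.~Persson. Query efficient structured matrix learning. \emph{Conference on Learning Theory}, PMLR 336:158--194, 2026.

\bibitem{CLS} F.~Cole, Y.~Lu and S.~Sehgal. A theory of diversity for random matrices with applications to in-context learning of Schr\"odinger equations. arXiv:2601.12587, 2026.

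\bibitem{CLXZ} F.~Cole, Y.~Lu, W.~Xu and T.~Zhang. In-context learning of linear systems: generalization theory and applications to operator learning. arXiv:2409.12293, 2024.

\bibitem{dSP} C.~de Seguins Pazzis. On small matrix subalgebras with a trivial centralizer. arXiv:1001.3995, 2010.

\bibitem{HT} D.~Halikias and A.~Townsend. Structured matrix recovery from matrix-vector products. \emph{Numer. Linear Algebra Appl.} 31, 2024.

\bibitem{HR} D.~F.~Holt and S.~Rees. Testing modules for irreducibility. \emph{J. Austral. Math. Soc. Ser. A} 57:1--16, 1994.

\bibitem{KV} I.~Klep and J.~Vol\v ci\v c. Free loci of matrix pencils and domains of noncommutative rational functions. \emph{Comment. Math. Helv.} 92, 2017. arXiv:1512.02648.

\bibitem{Laffey} T.~J.~Laffey. A counterexample to Kippenhahn's conjecture on Hermitian pencils. \emph{Linear Algebra Appl.} 51:179--182, 1983.

\bibitem{Lu} Y.~M.~Lu, M.~Letey, J.~A.~Zavatone-Veth, A.~Maiti and C.~Pehlevan. Asymptotic theory of in-context learning by linear attention. \emph{Proc. Natl. Acad. Sci.} 122(28):e2502599122, 2025.

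\bibitem{Odlyzko} A.~M.~Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors. \emph{J. Combin. Theory Ser. A} 47:124--133, 1988.

\bibitem{Parker} R.~A.~Parker. The computer calculation of modular characters (the Meat-Axe). In \emph{Computational Group Theory}, Academic Press, 267--274, 1984.

\bibitem{Schwartz} J.~T.~Schwartz. Fast probabilistic algorithms for verification of polynomial identities. \emph{J. ACM} 27:701--717, 1980.
\end{thebibliography}

\end{document}
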